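# The Minimax Quantile Regret for an Unknown Number of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

For prediction with expert advice, we find the value of the game in which Learner competes with the top $\epsilon$-quantile of an arbitrarily large pool of experts. For losses in $[0,1]$, every $\epsilon\le1/2$ and every horizon $T$, the minimax regret is $\frac{\varphi(z_\epsilon)}{2\epsilon}\sqrt T$ up to an additive error $O(\ln(1/\epsilon))$, uniformly in $T$. Here $\varphi$ is the standard normal density and $z_\epsilon$ is its upper $\epsilon$-quantile. We give explicit strategies for both players, extend the formula to all bounded convex games with two outcomes, and show that no strategy is optimal for two levels $\epsilon<1/2$ at once.

## 1 INTRODUCTION

This paper is about prediction with expert advice (PEA) and decision-theoretic online learning (DTOL); see Cesa-Bianchi and Lugosi (2006) and Freund and Schapire (1997). In both frameworks Learner makes $T$ decisions in turn, and his total loss is compared with the total losses of $N$ Experts, or actions.

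The classical benchmark is the best Expert. Chaudhuri et al. (2009) proposed to use the $\epsilon N$th best instead. The resulting *$\epsilon$-quantile regret* $R_T^\epsilon$ makes sense for huge or infinite pools, and its benchmark does not change when all Experts are duplicated. Chernov and Vovk (2010) showed that it admits a bound free of $N$, for all $T$ and $\epsilon$ simultaneously:

$$R_T^\epsilon\le2\sqrt{T\ln\frac1\epsilon}+7\sqrt T. \tag{1}$$

They interpreted $1/\epsilon$ as the effective number of Experts. Later work lowered the constants in (1) and proved that its order is optimal. The published upper and lower bounds, however, meet only in the leading term as $\epsilon\to0$. To our knowledge, the least achievable coefficient of $\sqrt T$ has not been determined for any $\epsilon\in(0,1)$. For the classical benchmark, the corresponding coefficient is known only for $N\le5$.

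Our main result (Theorem 2) solves the quantile game for every effective number of Experts $1/\epsilon\ge2$. Let $V_T(\epsilon)$ be the least $\epsilon$-quantile regret that Learner can guarantee in DTOL whatever the number of actions. Let $\kappa(\epsilon)=\varphi(z_\epsilon)/\epsilon$, the mean of the upper $\epsilon$-tail of the standard normal distribution. Then, for all $T\ge1$ and $\epsilon\le1/2$,

$$\frac{\kappa(\epsilon)}2\sqrt T-\frac14\ln\frac1\epsilon-4\ \le\ V_T(\epsilon)\ \le\ \frac{\kappa(\epsilon)}2\sqrt{T+\ln T+3}. \tag{2}$$

The gap between the two sides stays bounded as $T$ grows. It follows that competing with the median of arbitrarily many Experts is asymptotically exactly as hard as competing with the better of two. For $1/\epsilon=3,4,5$, the quantile game is strictly harder than the game with $1/\epsilon$ Experts.

The upper bound holds even for the regret to the *average* of the best $\epsilon N$ Experts. The lower bound shows that competing with the *worst* of these Experts is no easier. It rests on a coupling of simple random walks in which, on every sample path, exactly a prescribed fraction of the walks finish above a threshold, and all of these finish at two neighbouring sites (Lemmas 7 and 8).

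We also find the coefficient of $\sqrt T$ for every bounded convex game with two outcomes (Theorem 3). Finally, we show that not knowing $\epsilon$ has a price of order $\sqrt T$, even when there are only two candidate values (Theorem 4).

Section 2 defines the games and their values. Subsection 3.1 presents Learner's algorithm, Subsections 3.2–3.4 prove the three results just described, and Subsection 3.5 relates them to earlier work. Section 4 contains the lemmas on which the strategies of the two players rely.

## 2 NOTATION AND SETUP

We write $\vec x=(x_1,\dots,x_N)$, $x^+=\max(x,0)$, and $\Delta_N$ for the probability simplex. Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $z_\epsilon=\Phi^{-1}(1-\epsilon)$. The letters $\zeta,\zeta_1,\zeta_2,\dots$ denote independent fair random signs, and $S_m=\zeta_1+\dots+\zeta_m$.

---
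**Protocol 1** Prediction with $N$ Experts and horizon $T$

**for** $t=1,\dots,T$ **do**

&emsp;Experts choose decisions $\gamma_t^1,\dots,\gamma_t^N\in\Gamma$.

&emsp;Learner chooses a decision $\gamma_t\in\Gamma$.

&emsp;Reality chooses an outcome $\omega_t\in\Omega$.

&emsp;Learner is charged $\lambda(\gamma_t,\omega_t)$, and Expert $n$ is charged $\lambda(\gamma_t^n,\omega_t)$.

**end for**

---

All moves are public. Let $L_t$ and $L_t^n$ be the total losses of Learner and Expert $n$ after $t$ steps. Put $R_t^n=L_t-L_t^n$ and $\vec R_t=(R_t^1,\dots,R_t^N)$.

In DTOL, $\Gamma=\Delta_N$, $\Omega=[0,1]^N$, $\lambda(\vec\gamma,\vec\omega)=\vec\gamma\cdot\vec\omega$, and Expert $n$ always chooses the $n$th vertex of the simplex.

By a *convex game* we mean one with the following properties:

- $\Omega$ is finite;
- $\Lambda=\{\lambda(\gamma,\cdot)\mid\gamma\in\Gamma\}$ is a non-empty compact subset of $[0,1]^\Omega$;
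- every convex combination of elements of $\Lambda$ is minorized by an element of $\Lambda$.

An example is the *absolute-loss game*, with $\Omega=\{0,1\}$, $\Gamma=[0,1]$ and $\lambda(\gamma,\omega)=|\gamma-\omega|$. Upper bounds for DTOL carry over to convex games, since Learner can minorize any weighted average of Experts' loss functions.

For $\epsilon\in(0,1)$, let $Q_\epsilon(\vec x)$ be the $\lceil\epsilon N\rceil$th largest coordinate of $\vec x$. The $\epsilon$-quantile regret is $R_T^\epsilon=Q_\epsilon(\vec R_T)$. Define

$$V_T(\epsilon,N)=\inf\sup R_T^\epsilon,\qquad V_T(\epsilon)=\sup_NV_T(\epsilon,N).$$

The infimum is over Learner's strategies, which may depend on $T$, $\epsilon$ and $N$. The inner supremum is over the moves of Experts and Reality.

For an integrable random variable $X$, the mean of its upper $\epsilon$-tail is

$$A_\epsilon(X)=\min_{c\in\mathbb R}\Big(c+\frac1\epsilon\mathrm E(X-c)^+\Big) \tag{3}$$

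(Rockafellar and Uryasev, 2002). The following properties are immediate from (3).

- $A_\epsilon(X)$ is non-increasing in $\epsilon$, monotone in $X$, and commutes with adding constants.
- $|A_\epsilon(X)-A_\epsilon(X')|\le\mathrm E|X-X'|/\epsilon$.
- If $\mathrm P(B)=\epsilon$, then $A_\epsilon(X)\ge\mathrm E(X\mid B)$, with equality when $B$ has the form $\{X\ge a\}$.

In particular, $A_\epsilon(Z)=\kappa(\epsilon)$. We apply $A_\epsilon$ to a vector by taking a uniformly random coordinate. Then $Q_\epsilon(\vec x)\le A_\epsilon(\vec x)$.

Our lower bounds use *sign strategies*. A sign strategy of length $m$ consists of a dimension $N$ and vectors $\vec s_1,\dots,\vec s_m\in\{-1,1\}^N$, where $\vec s_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$. Its *result* is

$$\vec Y=\sum_{t=1}^m\zeta_t\vec s_t.$$

Every coordinate of $\vec Y$ is distributed as $S_m$. To *clone* a vector or a strategy is to repeat each coordinate the same number of times. Cloning does not change $Q_\epsilon$.

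## 3 ALGORITHM AND BOUNDS

We start with Learner's strategy and then show that it cannot be improved.

### 3.1 GAUSSIAN POTENTIALS

Define $\sigma_0>\sigma_1>\dots>\sigma_T>0$ by

$$\sigma_T^2=\frac12,\qquad\sigma_{t-1}^2=\frac{\sigma_t^4}{\sigma_t^2-1/4}. \tag{4}$$

Call $f:\mathbb R\to[0,\infty)$ *admissible* if it is convex, vanishes on $(-\infty,0]$, and satisfies $\lim_{x\to\infty}f(x)/x\in(1,\infty]$ and $\mathrm Ef(\sigma_0Z)<\infty$. Put

$$F_t(x)=\mathrm Ef(x+\sigma_tZ).$$

For $t\ge1$ this is finite, because the density of $x+\sigma_tZ$ is bounded by a multiple of the density of $\sigma_0Z$. The principal example is $f(x)=x^+/\epsilon$, for which $F_t(x)=\big(x\Phi(x/\sigma_t)+\sigma_t\varphi(x/\sigma_t)\big)/\epsilon$.

---
**Algorithm 1** Learner's strategy in DTOL, for an admissible $f$

1: **for** $t=1,\dots,T$ **do**

2: &emsp;Find $c_t\in\mathbb R$ for which the following numbers sum to 1:

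3: &emsp;&emsp;$\gamma_{t,n}=\frac1N\big(F_t(R_{t-1}^n-c_t)-F_t(R_{t-1}^n-c_t-1)\big)$, $\ n=1,\dots,N$.

4: &emsp;Play $\vec\gamma_t$ and observe $\vec\omega_t$.

5: **end for**

---

The function $F_t(x)-F_t(x-1)$ is continuous and non-decreasing. Its limit is $0$ at $-\infty$ and exceeds $1$ at $+\infty$. Hence $c_t$ exists and can be found by bisection.

**Theorem 1.** *For any admissible $f$ and any $N$, Algorithm 1 guarantees*

$$\inf_c\Big(c+\frac1N\sum_{n=1}^Nf(R_T^n-c)\Big)\le\inf_c\big(c+\mathrm Ef(\sigma_0Z-c)\big), \tag{5}$$

*and $\sigma_0\le\frac12\sqrt{T+\ln T+3}$. In particular, for $\epsilon\in(0,1)$ and $f(x)=x^+/\epsilon$,*

$$R_T^\epsilon\le A_\epsilon(\vec R_T)\le\frac{\kappa(\epsilon)}2\sqrt{T+\ln T+3}. \tag{6}$$

*Proof.* Define the potential

$$U_t(\vec x)=\inf_c\Big(c+\frac1N\sum_{n=1}^NF_t(x_n-c)\Big). \tag{7}$$

We show that $U_t(\vec R_t)\le U_{t-1}(\vec R_{t-1})$.

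Let $y_n=R_{t-1}^n-c_t$, and let $\ell_n$ be the affine function that agrees with $F_t$ at $y_n-1$ and $y_n$. Its slope is $N\gamma_{t,n}$. By Lemma 5 below and (4),

$$\mathrm EF_t(x+\xi)\le F_{t-1}(x) \tag{8}$$

for every $x$ and every centred random variable $\xi$ with values in an interval of length 1. If $x\in[y_n-1,y_n]$, then $\ell_n(x)=\mathrm EF_t(x+\xi)$ for the centred $\xi$ with $x+\xi\in\{y_n-1,y_n\}$. For all other $x$ we have $\ell_n(x)\le F_t(x)$ by convexity, and we use (8) with $\xi=0$. Thus $\ell_n\le F_{t-1}$ on the whole line.

Now take $c=c_t+\vec\gamma_t\cdot\vec\omega_t$ in (7). Since $F_t\le\ell_n$ on $[y_n-1,y_n]$,

$$U_t(\vec R_t)\le c_t+\vec\gamma_t\cdot\vec\omega_t+\frac1N\sum_n\ell_n(y_n-\omega_{t,n})=c_t+\frac1N\sum_n\ell_n(R_{t-1}^n-c_t).$$

The slopes of the $\ell_n$ average to 1, so the function $c\mapsto c+\frac1N\sum_n\ell_n(R_{t-1}^n-c)$ is constant. As $\ell_n\le F_{t-1}$, this constant is at most $U_{t-1}(\vec R_{t-1})$.

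Therefore $U_T(\vec R_T)\le U_0(\vec0)$. This gives (5), because $f\le F_T$ by Jensen's inequality.

It remains to bound $\sigma_0$. The numbers $u_m=4\sigma_{T-m}^2-1$ satisfy $u_0=1$ and $u_{m+1}=u_m+1+1/u_m$. So $u_1=3$, $u_m\ge m+2$ for $m\ge1$, and

$$u_T\le T+2+\sum_{m=1}^{T-1}\frac1{m+2}\le T+2+\ln T.$$

Finally, (6) follows from (5) and (3). □

**Remark 1.** The proof is unchanged if $1/N$ is replaced by arbitrary prior weights summing to 1, on a finite or countable pool. The fraction $\epsilon$ then refers to prior weight.

### 3.2 THE VALUE OF THE GAME

**Theorem 2.** *For DTOL and for the absolute-loss game, inequalities (2) hold for all $T\ge1$ and $\epsilon\in(0,1/2]$.*

*Moreover, if $N\ge2$, $\delta=\sqrt{(\ln N)/N}$ and $\epsilon+\delta\le1/2$, then for all $T\ge1$*

$$V_T(\epsilon,N)\ge\Big(\frac{\kappa(\epsilon+\delta)}2-\frac1{N\sqrt\epsilon}\Big)\sqrt T-\frac14\ln\frac1\epsilon-4. \tag{9}$$

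Inequality (9) shows that the coefficient $\kappa(\epsilon)/2$ is approached by pools whose size does not depend on $T$. For $\epsilon=1/2$, two Experts suffice (Cover, 1967).

*Proof.* The upper bound is (6).

Given a sign strategy of length $T$, let Reality in DTOL play $\omega_{t,n}=(1-\zeta_ts_{t,n})/2$. In the absolute-loss game, the same losses arise from $\gamma_t^n=(1+s_{t,n})/2$ and $\omega_t=(1+\zeta_t)/2$. In both cases $\mathrm EL_T=T/2$ for every strategy of Learner, and $L_T^n=(T-Y_n)/2$. Hence

$$V_T(\epsilon,N)\ge\tfrac12\mathrm EQ_\epsilon(\vec Y). \tag{10}$$

Lemma 9 below provides a sign strategy with $\mathrm EQ_\epsilon(\vec Y)\ge\kappa(\epsilon)\sqrt T-\frac12\ln\frac1\epsilon-8$. This proves (2).

For (9), take the strategy of Lemma 9 for the level $\epsilon+\delta$, with result $\vec Y$. Before the game, draw $N$ of its coordinates independently and uniformly, and let $\vec Y'$ consist of the drawn coordinates. Given the signs $\zeta_t$, each draw is at least $Q_{\epsilon+\delta}(\vec Y)$ with probability at least $\epsilon+\delta$. By Hoeffding's inequality,

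$$\mathrm P\big(Q_\epsilon(\vec Y')<Q_{\epsilon+\delta}(\vec Y)\big)\le e^{-2N\delta^2}=N^{-2}.$$

For $\epsilon\le u\le1/2$, at least an $\epsilon$-fraction of the coordinates of any vector $\vec x$ have absolute value at least $|Q_u(\vec x)|$. So both quantiles in the last display have second moment at most $T/\epsilon$. The Cauchy–Schwarz inequality gives

$$\mathrm EQ_\epsilon(\vec Y')\ge\mathrm EQ_{\epsilon+\delta}(\vec Y)-\frac2N\sqrt{\frac T\epsilon}.$$

Applying (10) to the best realization of the draws yields (9). □

**Remark 2.** Since $\sqrt{T+\ln T+3}\le\sqrt T+1$ and $\kappa(\epsilon)\le\sqrt{2\ln(1/\epsilon)}$, we have $V_T(\epsilon)=\frac{\kappa(\epsilon)}2\sqrt T+O(\ln\frac1\epsilon)$ uniformly in $T$ and $\epsilon\le1/2$. No uniform error term of smaller order is possible: take $T\approx\kappa(\epsilon)^2/16$ and use $V_T(\epsilon)\le T$. By (6), the same formula holds for the minimax value of $A_\epsilon(\vec R_T)$.

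### 3.3 OTHER LOSS FUNCTIONS

Fix a convex game. For a probability distribution $\pi$ on $\Omega$, put

$$H(\pi)=\min_{g\in\Lambda}\mathrm E_\pi g,\qquad G(\pi)=\{g\in\Lambda\mid\mathrm E_\pi g=H(\pi)\},\qquad\|g\|_\pi=(\mathrm E_\pi g^2)^{1/2}.$$

The supermartingales of Chernov and Vovk (2010) are multivalued because $G(\pi)$ may have more than one element. The size of these sets turns out to govern the value of the game. Let $d$ be their largest diameter and $\rho$ their largest radius:

$$d=\sup_\pi\max_{g,g'\in G(\pi)}\|g-g'\|_\pi,\qquad\rho=\sup_\pi\min_{h\in[0,1]^\Omega}\max_{g\in G(\pi)}\|g-h\|_\pi.$$

**Theorem 3.** *For every convex game and every $\epsilon\in(0,1/2]$,*

$$\frac d2\kappa(\epsilon)\le\liminf_{T\to\infty}\frac{V_T(\epsilon)}{\sqrt T}\le\limsup_{T\to\infty}\frac{V_T(\epsilon)}{\sqrt T}\le\rho\,\kappa(\epsilon).$$

*If $\Omega=\{0,1\}$, then $V_T(\epsilon)/\sqrt T\to\kappa(\epsilon)d/2$, and $d^2$ is the supremum of $|g(0)-g'(0)|\cdot|g(1)-g'(1)|$ over pairs $g,g'$ lying in a common $G(\pi)$.*

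*Proof.* For two outcomes, each $G(\pi)$ lies on a line, so $\rho=d/2$. The formula for $d^2$ holds because a centred variable with the two values $a$ and $-b$ has variance $ab$. It remains to prove the displayed inequalities.

*Upper bound.* Fix $a>0$ and $b>\rho$, and take $K$ from Lemma 6. In this proof, let

$$f(x)=\frac a\epsilon\ln(1+e^{x/a}),\qquad F_t(x)=\mathrm Ef\big(x+b\sqrt{1-t/T}\,Z\big),$$

and define $U_t$ by (7). We have $0\le f(x)-x^+/\epsilon\le a/\epsilon$. Also $0\le f''\le f'/a$ and $f'''$ is bounded, and these two properties pass to every $F_t$ with the same constants.

Let $r$ be a random variable with $|r|\le2$, $\mathrm Er=-\beta\le0$ and $\mathrm Er^2\le b^2+K\beta$. If $\sqrt T\ge K/(2a)$, two applications of Taylor's formula give

$$\begin{aligned}\mathrm EF_t\Big(x+\frac r{\sqrt T}\Big)&\le F_t(x)-\frac{\beta F_t'(x)}{\sqrt T}+\frac{(b^2+K\beta)F_t''(x)}{2T}+O(T^{-3/2})\\&\le F_t(x)+\frac{b^2F_t''(x)}{2T}+O(T^{-3/2})\le F_{t-1}(x)+CT^{-3/2},\end{aligned} \tag{11}$$

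where $C$ depends only on $a$, $b$ and $\epsilon$.

At step $t$, let $\vec x=\vec R_{t-1}/\sqrt T$, $g_n=\lambda(\gamma_t^n,\cdot)$ and $u(\omega)=U_t(\vec x-\vec g(\omega)/\sqrt T)$. The potential commutes with adding a constant to all coordinates. So a decision with loss function $g$ leads to

$$U_t(\vec R_t/\sqrt T)=g(\omega_t)/\sqrt T+u(\omega_t).$$

For any $\pi$, take $h$ from Lemma 6. Then (11) applies under $\pi$ to each $r_n=h-g_n$. Using the same $c$ in (7) for all outcomes, we obtain

$$\min_{g\in\Lambda}\mathrm E_\pi\Big(\frac g{\sqrt T}+u\Big)=\mathrm E_\pi\Big(\frac h{\sqrt T}+u\Big)=\mathrm E_\pi U_t\Big(\vec x+\frac{\vec r}{\sqrt T}\Big)\le U_{t-1}(\vec x)+CT^{-3/2}.$$

By the minimax theorem, some $g$ in the convex hull of $\Lambda$ satisfies $g(\omega)/\sqrt T+u(\omega)\le U_{t-1}(\vec x)+CT^{-3/2}$ for all $\omega$. Learner plays an element of $\Lambda$ that minorizes it. After $T$ steps, for every $N$,

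$$R_T^\epsilon/\sqrt T\le U_T(\vec R_T/\sqrt T)\le U_0(\vec0)+CT^{-1/2}\le b\kappa(\epsilon)+a/\epsilon+CT^{-1/2}.$$

Now let $T\to\infty$, then $a\to0$ and $b\to\rho$.

*Lower bound.* Fix $\pi$ and $g,g'\in G(\pi)$, and let $v=\|g-g'\|_\pi\le1$. Reality draws the outcomes independently from $\pi$. The variables $\xi_t=g'(\omega_t)-g(\omega_t)$ are centred, have variance $v^2$, and lie in $[-1,1]$.

At each step every Expert receives a sign determined by the past. He plays $g$ if the sign is $+1$ and $g'$ otherwise. Learner's expected loss per step is at least $H(\pi)=\mathrm E_\pi(g+g')/2$. So, as in (10), $V_T(\epsilon)\ge\frac12\mathrm EQ_\epsilon(\vec X)$, where $X_n$ is the sum over $t\le T$ of $\xi_t$ times the sign of Expert $n$.

Equal signs give $V_T(\epsilon)\ge0$, so we may assume $v>0$. For $\epsilon=1/2$, take two Experts with constant opposite signs. The central limit theorem gives the coefficient $v\kappa(1/2)/2$.

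For $\epsilon<1/2$, fix $\delta\in(0,1/2-\epsilon]$ and $M\ge1$. Cut the infinite sequence $\xi_1,\xi_2,\dots$ into blocks, ending each block as soon as its sum reaches $M$ in absolute value. The block sums $B_j$ are independent and identically distributed, with $M\le|B_j|\le M+1$. By Wald's identities, $\mathrm EB_j=0$ and the mean block length is at most $(M+1)^2/v^2$.

It follows that $|\mathrm E\operatorname{sign}B_j|\le1/M$. With independent extra randomness we can therefore turn $\operatorname{sign}B_j$ into a fair sign $\zeta_j$, altering it with probability at most $1/(2M)$. Then $B_j-M\zeta_j$ is centred, and

$$\mathrm E(B_j-M\zeta_j)^2\le1+\frac{(2M+1)^2}{2M}\le6M.$$

Let $m=\lfloor Tv^2/(M+2)^2\rfloor$, and let $\tau$ be the end of block $m$. The law of large numbers in $L^1$ gives $\mathrm E(\tau-T)^+=o(T)$.

Take the sign strategy of Lemma 9 for length $m$ and level $\epsilon+\delta$, with result $\vec Y$. Experts use the signs $\vec s_j$ throughout block $j\le m$, and equal signs after $\tau$. The steps after $\tau$ add the same centred variable to all coordinates. Hence $\mathrm EQ_\epsilon(\vec X)=\mathrm EQ_\epsilon(\vec X')$, where $\vec X'$ is the sum up to step $\min(T,\tau)$. Martingale increments are orthogonal, so for large $T$ and every $n$,

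$$\big(\mathrm E(X_n'-MY_n)^2\big)^{1/2}\le\sqrt{6Mm}+\sqrt{\mathrm E(\tau-T)^+}\le\sqrt{7T/M}.$$

By Markov's inequality, any two vectors satisfy

$$Q_\epsilon(\vec x)\ge Q_{\epsilon+\delta}(\vec y)-\Big(\frac1{\delta N}\sum_n(x_n-y_n)^2\Big)^{1/2}.$$

Applying this to $\vec X'$ and $M\vec Y$, we get

$$\liminf_{T\to\infty}\frac{2V_T(\epsilon)}{\sqrt T}\ge\frac M{M+2}\,v\,\kappa(\epsilon+\delta)-\sqrt{\frac7{M\delta}}.$$

Let $M\to\infty$, then $\delta\to0$, and take the supremum over $\pi$, $g$ and $g'$. □

### 3.4 UNKNOWN $\epsilon$

So far Learner has been told $\epsilon$. Without this knowledge he loses at most a fixed multiple of $\sqrt T$, and a loss of this order cannot be avoided.

**Theorem 4.** *Consider DTOL.*

*(a) For every $T$ there is an admissible $f$ such that Algorithm 1 guarantees, for every $N$ and simultaneously for all $\epsilon\le1/2$,*

$$R_T^\epsilon\le\frac{\kappa(\epsilon)+1.12}2\sqrt{T+\ln T+3}.$$

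*(b) For any $0<\epsilon_1<\epsilon_2<1/2$ there is $\eta>0$ with the following property. For every sufficiently large $T$ there is $N$ such that no strategy guarantees $R_T^{\epsilon_i}\le\frac12(\kappa(\epsilon_i)+\eta)\sqrt T$ for both $i=1$ and $i=2$.*

*Proof.* (a) Let

$$\psi(x)=\sup_{0<\epsilon\le1/2}\frac{(x-\kappa(\epsilon))^+}\epsilon,\qquad f(x)=\sigma_0\,\psi\Big(\frac x{\sigma_0}-\frac23\Big).$$

Write $\kappa=\kappa(\epsilon)$. Since $0\le z_\epsilon\le\kappa$, we have $\varphi(\kappa)\le\varphi(z_\epsilon)=\epsilon\kappa$. So for $x\ge\kappa$,

$$\frac{x-\kappa}\epsilon\varphi(x)\le\kappa(x-\kappa)e^{-\kappa(x-\kappa)}\le\frac1e.$$

Thus $\psi\le1/(e\varphi)$ on $[0,\infty)$, and $\psi=0$ elsewhere. Hence

$$\frac{\mathrm Ef(\sigma_0Z)}{\sigma_0}\le\frac1e\int_0^\infty\frac{\varphi(x+2/3)}{\varphi(x)}\,dx=\frac32e^{-11/9}<0.45.$$

So $f$ is admissible, and the right-hand side of (5) is at most $0.45\sigma_0$. The left-hand side is at least $A_\epsilon(\vec R_T)-\sigma_0(\kappa(\epsilon)+2/3)$ for every $\epsilon\le1/2$. The claim follows.

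(b) Fix $h\in(0,1/2)$. Put $T_1=\lfloor hT\rfloor$, $m=T-T_1$ and $\kappa_i=\kappa(\epsilon_i)$. Reality plays as in the proof of Theorem 2. During the first $T_1$ steps, half of the actions have sign $+1$ and half have sign $-1$. Let $D=|S_{T_1}|$ and $X=2L_{T_1}-T_1$. Then $\mathrm EX=0$, and the coordinates of $2\vec R_{T_1}$ are $X+D$ for one half of the actions and $X-D$ for the other.

After any such beginning, Reality may continue with the strategy of Lemma 10 for either level $\epsilon_i$. Only finitely many strategies are involved, and we let $N$ be a common multiple of their dimensions. If Learner has both guarantees, then after every beginning and for both $i$,

$$X+\kappa_i\sqrt{m+D^2}-CD^4m^{-3/2}-C\le(\kappa_i+\eta)\sqrt T,$$

where $C$ depends only on $\epsilon_1$ and $\epsilon_2$. Subtract $\kappa_i\sqrt T$, maximize over $i$, and take expectations. Since $\mathrm ED^4\le3h^2T^2$ and $m\ge T/2$,

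$$\eta\ge\mathrm E\max_i\kappa_i\Big(\sqrt{(m+D^2)/T}-1\Big)-9Ch^2-\frac C{\sqrt T}.$$

As $T\to\infty$, the right-hand side tends to

$$\eta_h=\mathrm E\max_i\kappa_i\Big(\sqrt{1+h(Z^2-1)}-1\Big)-9Ch^2.$$

By dominated convergence, $\eta_h/h\to\frac12(\kappa_1-\kappa_2)\,\mathrm E(Z^2-1)^+>0$ as $h\to0$. Choose $h$ with $\eta_h>0$ and take $\eta=\eta_h/2$. For large $T$ we have a contradiction. □

### 3.5 DISCUSSION OF BOUNDS

When $T$ and $\epsilon$ are known, the standard analysis of exponential weights gives $R_T^\epsilon\le\sqrt{(T/2)\ln(1/\epsilon)}$. The lower bounds of Negrea et al. (2021) and Freund et al. (2026) match its leading term as $\epsilon\to0$. They use independent random losses, which for a large pool force a regret of only about $z_\epsilon\sqrt T/2$.

Another lower bound comes from cloning the classical game with $1/\epsilon$ Experts. That game has been solved for two Experts (Cover, 1967), and asymptotically for three (Abbasi-Yadkori et al., 2017), four (Bayraktar et al., 2020) and five (see Calder and Drenska, 2026, Remarks 2.9 and 2.12). The table compares the coefficients of $\sqrt T$.

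| $\epsilon$ | 1/2 | 1/3 | 1/4 | 1/5 | 1/10 | 1/100 |
|---|---|---|---|---|---|---|
| Exponential weights (upper bound) | 0.589 | 0.741 | 0.833 | 0.897 | 1.073 | 1.517 |
| **Value $\kappa(\epsilon)/2$** | **0.399** | **0.545** | **0.636** | **0.700** | **0.877** | **1.333** |
| Best of $1/\epsilon$ Experts (lower bound) | 0.399 | 0.532 | 0.627 | 0.692 | unknown | unknown |
| Independent losses (lower bound) | 0 | 0.215 | 0.337 | 0.421 | 0.641 | 1.163 |

Among bounds uniform in $\epsilon$, the leading term of (1) was reduced to $\sqrt{3T\ln(1/\epsilon)}$ by Orabona and Pál (2016), and to $\sqrt{2T\ln(1/\epsilon)}$ by Harvey et al. (2022) and Zhang et al. (2022). Theorem 4(a) has the leading term $\sqrt{(T/2)\ln(1/\epsilon)}$. It needs $T$ in advance, whereas (1) and the last two results do not. Data-dependent bounds, such as those of Koolen and van Erven (2015), can be much smaller on easy sequences and are incomparable with ours.

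Algorithm 1 is close to the drifting-game strategies of Luo and Schapire (2014) and Freund (2021). For the original game, Freund's upper and lower potentials use steps that differ by a factor of two, and he obtains minimax strategies for a modified game. Our potential avoids this factor through the infimum over $c$ in (7), which makes it an optimized certainty equivalent in the sense of Ben-Tal and Teboulle (2007). Normalizing weights by an additive shift appears in Audibert and Bubeck (2009) and Negrea et al. (2021).

The constant in (2) was suggested by a theorem of Mertens and Zamir (1977); see also De Meyer (1998). It says that the largest expected variation in $T$ steps of a $[0,1]$-valued martingale started at $\epsilon$ is asymptotically $\varphi(z_\epsilon)\sqrt T$. The asymptotic form of (6) can be viewed as its dual.

Conserving binomial tail weights, as in condition (a) of Subsection 4.2, goes back to Berlekamp (1968) and Cesa-Bianchi et al. (1996). Splitting Experts to keep an exact balance was used by Abernethy et al. (2006). What is new in our coupling is that the balance can be kept while the leaders stay together.

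We leave open the value of the game for $\epsilon>1/2$, where only the upper bound (6) is proved, and for convex games with $\rho>d/2$.

## 4 SUPERMARTINGALES AND COUPLINGS

This section supplies the lemmas quoted in Section 3.

### 4.1 ONE-STEP INEQUALITIES

The first lemma plays the part that Hoeffding's inequality plays for exponential supermartingales. Its last step is the cut criterion of Karlin and Novikoff (1963); compare also Hargé (2004).

**Lemma 5.** *Let $\xi$ be a centred random variable, independent of $Z$, with values in an interval of length 1. Let $\sigma>1/2$ and $\bar\sigma^2=\sigma^4/(\sigma^2-1/4)$. Then $\mathrm Ef(\xi+\sigma Z)\le\mathrm Ef(\bar\sigma Z)$ for every convex $f:\mathbb R\to\mathbb R$.*

*Proof.* We may assume that the right-hand side is finite. Let $p$ and $\bar p$ be the densities of $\xi+\sigma Z$ and $\bar\sigma Z$. Up to an additive constant,

$$\ln p(x)=-\frac{x^2}{2\sigma^2}+\ln\mathrm E\exp\Big(\frac{x\xi}{\sigma^2}-\frac{\xi^2}{2\sigma^2}\Big).$$

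The second derivative of the last term is $\sigma^{-4}$ times the variance of $\xi$ under a reweighted distribution. That variance is at most $1/4$, so

$$(\ln p)''\le-\frac1{\sigma^2}+\frac1{4\sigma^4}=-\frac1{\bar\sigma^2}=(\ln\bar p)''.$$

Thus $\ln(p/\bar p)$ is concave. It tends to $-\infty$ in both directions, since $\sigma<\bar\sigma$ and $\xi$ is bounded. As $p$ and $\bar p$ have equal integrals, $\{p\ge\bar p\}$ is a bounded non-degenerate interval.

Let $\ell$ be the affine function that agrees with $f$ at the ends of this interval. Then $(f-\ell)(p-\bar p)\le0$ everywhere. Both distributions are centred, so $\int\ell\,(p-\bar p)=0$, and the claim follows. □

**Lemma 6.** *For a convex game and $b>\rho$, there is a constant $K$ such that for every $\pi$ some $h\in[-1,2]^\Omega$ satisfies $\mathrm E_\pi h=H(\pi)$ and*

$$\|g-h\|_\pi^2\le b^2+K\big(\mathrm E_\pi g-H(\pi)\big)\quad\text{for all }g\in\Lambda.$$

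*Proof.* The set of distributions on $\Omega$ is compact, so it suffices to find $K$ in a neighbourhood of a given $\pi_0$. Choose $h_0\in[0,1]^\Omega$ with $\|g-h_0\|_{\pi_0}\le\rho$ for all $g\in G(\pi_0)$. Put $h_\pi=h_0+H(\pi)-\mathrm E_\pi h_0$, which is continuous in $\pi$ and has $\pi$-mean $H(\pi)$.

For $g\in G(\pi_0)$, the function $g-h_{\pi_0}$ is $g-h_0$ minus its $\pi_0$-mean, so $\|g-h_{\pi_0}\|_{\pi_0}\le\rho<b$. Consider the compact set of pairs $(\pi,g)$, $g\in\Lambda$, with $\|g-h_\pi\|_\pi\ge b$. The continuous function $\mathrm E_\pi g-H(\pi)$ is positive at all its points with $\pi=\pi_0$. Hence it is at least some $\beta>0$ at all its points with $\pi$ near $\pi_0$. Since $|g-h_\pi|\le2$, the constant $K=4/\beta$ works for these $\pi$. □

### 4.2 KEEPING THE LEADERS TOGETHER

Reality's strategy is as follows. The best $k$ walks all move in one direction and the next $k$ move in the opposite direction. The remaining walks are divided so that the expected number of walks finishing above zero does not change. We must show that such a division is always possible.

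For integers $m\ge0$ and $y$ with $y+m$ odd, let

$$q_m(y)=\mathrm P(y+S_m>0).$$

On these $y$, the function $q_m$ equals 0 for $y\le-m-1$, equals 1 for $y\ge m+1$, and increases strictly from $-m-1$ to $m+1$. Also $q_m(y)+q_m(-y)=1$.

For $m\ge1$, let $w_m(y)=\frac12\mathrm P(y+S_{m-1}=0)$. This function is even, is non-increasing in $|y|$, and vanishes where $q_m\in\{0,1\}$. Conditioning on one step gives

$$q_{m-1}(y\pm1)=q_m(y)\pm w_m(y). \tag{12}$$

We also need the factorization

$$w_m=r_mq_m,\quad\text{with }r_m\text{ non-negative and non-increasing}. \tag{13}$$

To prove it, put $p(j)=\mathrm P(S_{m-1}=j)$. For $|y|\le m-1$,

$$\frac{q_m(y)}{w_m(y)}=1+2\sum_{i\ge1}\frac{p(-y+2i)}{p(-y)}.$$

This is at least 1. It is non-decreasing in $y$, because the binomial ratio $p(j+2)/p(j)$ decreases in $j$. We complete the definition by $r_m(y)=1$ for $y\le-m-1$ and $r_m(y)=0$ for $y\ge m+1$.

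Let $1\le k\le N/2$, and for $i\le k$ write $i'=2k+1-i$. Call an integer vector *$(m,k)$-good* if all its coordinates have the parity of $m+1$ and, in the order $y_1\ge\dots\ge y_N$, they satisfy:

- **(a)** $\sum_{n=1}^Nq_m(y_n)=k$;
- **(b)** $y_1-y_k\le2$;
- **(c)** $q_m(y_i)+q_m(y_{i'})\le1$ for $i=1,\dots,k$.

Cloning by a factor $M$ turns an $(m,k)$-good vector into an $(m,Mk)$-good one. Whenever we clone, we rename $MN$ and $Mk$ as $N$ and $k$.

**Lemma 7.** *Let $\vec y$ be $(m,k)$-good, with $m\ge1$. After a suitable cloning, there is $\vec s\in\{-1,1\}^N$ such that both $\vec y+\vec s$ and $\vec y-\vec s$ are $(m-1,k)$-good.*

*Proof.* Let $\vec y$ be sorted, and write $q,w,r$ for $q_m,w_m,r_m$. We call $i$ and $i'$ *partners*, and the first $2k$ coordinates *paired*.

Condition (c) says that $q(y_{i'})\le q(-y_i)$. Call a pair *regular* if $y_i+y_{i'}\le0$. If a pair is not regular, then $y_{i'}>-y_i$, so $q(y_{i'})=q(-y_i)$, and this common value must be 0 or 1. For such a pair, $w(y_i)=w(y_{i'})=0$ and $q(y_i)+q(y_{i'})=1$.

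*Choice of signs.* We claim that every pair satisfies

$$0\le w(y_i)-w(y_{i'})\le r(y_{2k})\big(1-q(y_i)-q(y_{i'})\big). \tag{14}$$

For a pair that is not regular, all terms vanish. For a regular pair, $y_{i'}\le-|y_i|$, which gives the first inequality. The second follows from (13) and $y_{2k}\le y_{i'}\le-y_i$:

$$w(-y_i)-w(y_{i'})\le r(y_{i'})\big(q(-y_i)-q(y_{i'})\big)\le r(y_{2k})\big(q(-y_i)-q(y_{i'})\big).$$

Let $B=\sum_{i\le k}\big(w(y_i)-w(y_{i'})\big)$ and $W=\sum_{n>2k}w(y_n)$. Summing (14) and using (a) and (13), we get

$$0\le B\le r(y_{2k})\sum_{n>2k}q(y_n)\le W.$$

So there is a rational $\theta\in[1/2,1]$ with $(2\theta-1)W=B$. Clone by its denominator, and assign the signs as follows:

- the clones of $y_1,\dots,y_k$ get $+1$;
- the clones of $y_{k+1},\dots,y_{2k}$ get $-1$;
- for each other coordinate, a fraction $\theta$ of its clones get $-1$ and the rest get $+1$.

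After renaming, the first $k$ signs are $+1$, the next $k$ are $-1$, and

$$\sum_ns_nw(y_n)=0. \tag{15}$$

Fix $\zeta\in\{-1,1\}$, and let $x_1\ge\dots\ge x_N$ be the sorted coordinates of $\vec y+\zeta\vec s$. Write $\tilde q=q_{m-1}$.

*Condition (a)* follows from (12) and (15).

*Condition (b).* The former top $k$ coordinates all move by $\zeta$, so $x_k\ge y_k+\zeta$. If $\zeta=1$, then $x_1=y_1+1\le y_k+3$. If $\zeta=-1$, then $x_1\le\max(y_1-1,y_{k+1}+1)\le y_k+1$. In both cases $x_1-x_k\le2$.

*Condition (c).* First note that the new values of any two former partners have $\tilde q$-sum at most 1. A regular pair moves in opposite directions, so the sum of its coordinates stays non-positive. Any other pair keeps its $q$-values, by (12).

Suppose that $\tilde q(x_i)+\tilde q(x_{i'})>1$ for some $i\le k$. Then $x_i+x_{i'}$ is positive and even, so

$$x_i+x_{i'}\ge2. \tag{16}$$

Assume first that the first $i'$ places in the new order are all taken by formerly paired coordinates. Then only $2k-i'=i-1$ paired coordinates come later. So one of the first $i$ coordinates has its former partner among the first $i'$. Their $\tilde q$-sum is at least $\tilde q(x_i)+\tilde q(x_{i'})>1$, which is impossible.

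Hence some formerly unpaired coordinate is now at least $x_{i'}$. Before the step it did not exceed any of the $2k$ paired ones. All of these are therefore now at least $x_{i'}-2$, and so $x_{2k}\ge x_{i'}-2$. We can now compare every other pair with the $i$th:

- for $j<i$, we have $x_j\ge x_i$ and $x_{j'}\ge x_{2k}\ge x_{i'}-2$;
- for $i<j\le k$, we have $x_j\ge x_i-2$ by (b), and $x_{j'}\ge x_{i'}$.

By (16), $x_j+x_{j'}\ge0$ in both cases, so $\tilde q(x_j)+\tilde q(x_{j'})\ge1$. The $i$th pair has $\tilde q$-sum strictly greater than 1. Hence $\sum_{n\le2k}\tilde q(x_n)>k$, which contradicts (a). □

**Lemma 8.** *Let $\vec y$ be $(m,k)$-good, and let $\alpha=k/N$. After a suitable cloning, there is a sign strategy of length $m$ such that, for all values of $\zeta_1,\dots,\zeta_m$, the vector $\vec y+\vec Y$ has exactly $\alpha N$ positive coordinates, and these differ by at most 2. Consequently,*

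$$\mathrm EQ_\alpha(\vec y+\vec Y)\ge A_\alpha(y+S_m)-2,$$

*where $y$ is a uniformly random coordinate of $\vec y$, independent of $S_m$.*

*Proof.* We use induction on $m$. For $m=0$, the first claim is (a) and (b). For $m\ge1$, take $\vec s_1$ from Lemma 7 and apply the induction hypothesis to $\vec y+\vec s_1$ and $\vec y-\vec s_1$. Cloning in advance by the product of the three cloning factors serves both branches.

Each coordinate of $\vec Y$ is distributed as $S_m$, and $\mathrm P(y+S_m>0)=\alpha$ by (a). So the average of the positive coordinates of $\vec y+\vec Y$ has expectation

$$\frac1{\alpha N}\sum_n\mathrm E(y_n+Y_n)^+=\mathrm E(y+S_m\mid y+S_m>0)=A_\alpha(y+S_m).$$

The smallest positive coordinate is $Q_\alpha(\vec y+\vec Y)$, and it is within 2 of this average. □

### 4.3 PASSING TO THE NORMAL DISTRIBUTION

We use Tusnády's inequality (Bretagnolle and Massart, 1989, Lemma 4): for every $m\ge1$, the variables $S_m$ and $Z$ can be defined on one probability space so that

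$$|S_m-\sqrt m\,Z|\le2+Z^2/4. \tag{17}$$

**Lemma 9.** *For all $m\ge1$ and $\epsilon\in(0,1/2]$, there is a sign strategy of length $m$ with*

$$\mathrm EQ_\epsilon(\vec Y)\ge\kappa(\epsilon)\sqrt m-\tfrac12\ln\tfrac1\epsilon-8.$$

*Proof.* First let $m$ be odd. Let $y$ be the least even integer with $\alpha=q_m(y)\ge\epsilon$. Since $q_m(0)=1/2$, we have $\alpha\le1/2$. The vector of $2^m$ copies of $y$ is $(m,2^m\alpha)$-good. As $Q_\epsilon\ge Q_\alpha$, Lemma 8 gives

$$\mathrm EQ_\epsilon(\vec Y)\ge A_\alpha(S_m)-2=\mathrm E(S_m\mid S_m\ge a)-2,\qquad a=1-y.$$

Next, $A_\epsilon(S_m)\le A_\alpha(S_m)+2$. If $a=m$, both tail means equal $m$. Otherwise $0<\mathrm P(S_m\ge a+2)<\epsilon$, and

$$A_\epsilon(S_m)-2\le\mathrm E(S_m-2\mid S_m\ge a+2)\le\mathrm E(S_m\mid S_m\ge a).$$

The last inequality holds because the likelihood ratio of the two conditional laws is proportional to $\mathrm P(S_m=j+2)/\mathrm P(S_m=j)$, which decreases in $j$. Thus $\mathrm EQ_\epsilon(\vec Y)\ge A_\epsilon(S_m)-4$.

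For even $m$, follow the strategy for $m-1$ by one step with equal signs. This step does not change $\mathrm EQ_\epsilon$, and $A_\epsilon(S_{m-1})\ge A_\epsilon(S_m)-1$. So for every $m$ we achieve

$$\mathrm EQ_\epsilon(\vec Y)\ge A_\epsilon(S_m)-5.$$

Finally, write $z=z_\epsilon\ge0$. By (17),

$$A_\epsilon(S_m)\ge\mathrm E(S_m\mid Z\ge z)\ge\kappa(\epsilon)\sqrt m-2-\tfrac14\mathrm E(Z^2\mid Z\ge z).$$

The standard tail bounds $\frac z{1+z^2}\varphi(z)\le\epsilon\le e^{-z^2/2}$ give

$$\mathrm E(Z^2\mid Z\ge z)=1+z\kappa(\epsilon)\le2+z^2\le2+2\ln\tfrac1\epsilon.$$

Combining the last three displays proves the lemma. □

**Lemma 10.** *For each $\epsilon\in(0,1/2)$ there is a constant $C$ with the following property. For all integers $m\ge1$ and $D\ge0$, there are a vector $\vec y$, half of whose coordinates equal $D$ and half equal $-D$, and a sign strategy of length $m$ such that*

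$$\mathrm EQ_\epsilon(\vec y+\vec Y)\ge\kappa(\epsilon)\sqrt{m+D^2}-CD^4m^{-3/2}-C.$$

*Proof.* Let $\delta=(1/2-\epsilon)/2$. If $D>\delta\sqrt m$ or $m<\delta^{-2}$, the right-hand side is negative for a sufficiently large $C$ depending only on $\epsilon$. Equal signs then suffice, since they give $\mathrm EQ_\epsilon(\vec y+\vec Y)=D\ge0$.

Otherwise, let $a$ be the least integer with $a+D+m$ odd and

$$\alpha=\tfrac12\big(q_m(a+D)+q_m(a-D)\big)\ge\epsilon.$$

All atoms of $S_m$ have mass at most $m^{-1/2}$. Hence $\alpha\le\epsilon+m^{-1/2}$ and $q_m(a+D)\le\alpha+Dm^{-1/2}\le1/2$. So the vector with $2^m$ coordinates $a+D$ and $2^m$ coordinates $a-D$ is $(m,2^{m+1}\alpha)$-good. Applying Lemma 8 and subtracting $a$, we obtain

$$\mathrm EQ_\epsilon(\vec y+\vec Y)\ge A_\alpha(S_m+D\zeta)-2.$$

We now make three replacements on the right-hand side.

1. By (17), replacing $S_m$ by $\sqrt m\,Z$ changes $A_\alpha$ by at most $9/(4\epsilon)$.
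2. Replacing $\zeta$ by an independent standard normal variable changes $A_\alpha$ by at most $D^4m^{-3/2}/\epsilon$. This follows from (3) and Taylor's formula: the two variables share their first three moments, and the fourth derivative of $x\mapsto\mathrm E(x+\sqrt m\,Z)^+$ is bounded by $m^{-3/2}$. The tail mean has now become $\kappa(\alpha)\sqrt{m+D^2}$.
3. Replacing $\alpha$ by $\epsilon$ changes this by a bounded amount, since $\kappa$ is Lipschitz on $[\epsilon,1/2]$, $\alpha-\epsilon\le m^{-1/2}$ and $m+D^2\le2m$. □

## References

Y. Abbasi-Yadkori, P. Bartlett, and V. Gabillon (2017). Near minimax optimal players for the finite-time 3-expert prediction problem. *NIPS*.

J. Abernethy, J. Langford, and M. Warmuth (2006). Continuous experts and the Binning algorithm. *COLT*.

J.-Y. Audibert and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

E. Bayraktar, I. Ekren, and X. Zhang (2020). Finite-time 4-expert prediction problem. *Communications in Partial Differential Equations* 45.

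A. Ben-Tal and M. Teboulle (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance* 17.

E. Berlekamp (1968). Block coding for the binary symmetric channel with noiseless, delayless feedback. In *Error Correcting Codes*. Wiley.

J. Bretagnolle and P. Massart (1989). Hungarian constructions from the nonasymptotic viewpoint. *Annals of Probability* 17.

J. Calder and N. Drenska (2026). On prediction from expert advice with more than five experts. arXiv:2610.05186.

N. Cesa-Bianchi, Y. Freund, D. Helmbold, and M. Warmuth (1996). On-line prediction and conversion strategies. *Machine Learning* 25.

N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

K. Chaudhuri, Y. Freund, and D. Hsu (2009). A parameter-free hedging algorithm. *NIPS*.

A. Chernov and V. Vovk (2010). Prediction with advice of unknown number of experts. *UAI*.

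T. Cover (1967). Behavior of sequential predictors of binary sequences. *Transactions of the Fourth Prague Conference on Information Theory*.

B. De Meyer (1998). The maximal variation of a bounded martingale and the central limit theorem. *Annales de l'Institut Henri Poincaré B* 34.

Y. Freund (2021). Optimal online learning using potential functions. arXiv:2106.10717.

Y. Freund, N. Harvey, V. Portella, Y. Qi, and Y.-X. Wang (2026). A second order regret bound for NormalHedge. arXiv:2602.08151.

Y. Freund and R. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55.

G. Hargé (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields* 130.

N. Harvey, C. Liaw, and V. Portella (2022). Continuous prediction with experts' advice. arXiv:2206.00236.

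S. Karlin and A. Novikoff (1963). Generalized convex inequalities. *Pacific Journal of Mathematics* 13.

W. Koolen and T. van Erven (2015). Second-order quantile methods for experts and combinatorial games. *COLT*.

H. Luo and R. Schapire (2014). A drifting-games analysis for online learning and applications to boosting. *NIPS*.

J.-F. Mertens and S. Zamir (1977). The maximal variation of a bounded martingale. *Israel Journal of Mathematics* 27.

J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, and D. Roy (2021). Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*.

F. Orabona and D. Pál (2016). Coin betting and parameter-free online learning. *NIPS*.

R. T. Rockafellar and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26.

Z. Zhang, A. Cutkosky, and I. Paschalidis (2022). PDE-based optimal strategy for unconstrained online learning. *ICML*.
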